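# Staying with a Winner in Games of Search and Pursuit

Claude

*Autonomous unpublished manuscript*

## Abstract

Alpern and Lee showed that when a predator and a prey learn the capture probabilities of two statistically identical locations over two rounds, both should favour the location of an escape. We prove a general form of this rule. There may be any number of locations, with arbitrary search times and arbitrary independent priors. Play has no deadline, but continues after an escape or a miss with fixed probabilities. Under optimal play, an escape from a location never lowers the probability that the predator inspects it in the next round. The probability rises strictly unless the location's capture probability is already known or its inspection is already certain. With equal search times, the prey has an optimal strategy obeying the same rule. If moreover one location is searched per round and a miss ends the game, no other location gains probability. Examples show that the prey's rule can fail for unequal search times, and that the last statement can fail with two inspections per round.

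## 1 Introduction

In the game of Gal and Casas (2014), a hider (prey) chooses one of $n$ locations and a searcher (predator) inspects $k$ of them. A hider who is found is pursued, and the chance of capture depends on the location. Alpern and Lee (2018) extended this model in two separate directions. In one, locations take different times to search. In the other, the capture probabilities are unknown and are learned from escapes. The second raises a basic behavioural question: should the players go back to the place of an escape? Alpern and Lee showed that both should, with probability above $1/2$, when there are two rounds, two locations, one inspection per round and a common two-point prior.

In a longer game the answer is unclear. An escape makes a location look safer, but it also changes the value of all later play, and hence the attraction of every other location. In the basic case the searcher inspects location $i$ with probability $V/a_i$, where $V$ is the value of the game and $a_i$ is his winning probability once he has found the hider at $i$. An escape lowers both $V$ and $a_i$. Each of them depends on what may later be learned at all $n$ locations.

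This paper has two parts. In the first we combine the two extensions, allowing any search times, any independent priors and an unbounded number of rounds. Our main result, Theorem 3, is that **an optimal searcher is always at least as likely to inspect a location after an escape from it as he was before**. The proof is a maximum principle: a violation at one state would force a larger violation at a later state. The corresponding statement for the hider is false in this generality.

In the second part the search times are equal. The rule then holds for the hider too (Theorem 6). With one inspection per round, and a miss ending the game, every other location weakly loses probability (Theorem 7). Finally we treat a fixed deadline, for identical priors (Proposition 8).

## 2 Literature Review

Gal and Casas (2014) solved the one-round game with equal search times. Bahamondes and Dahan (2023) solved a one-round version with several hidden objects. Gal, Alpern and Casas (2015) let play continue after an escape with a fixed probability, the predator's persistence. We use that device, but their capture probabilities are known.

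The closest earlier work is Alpern and Lee (2018), together with Alpern, Gal, Lee and Casas (2019). The latter puts the learning model in dynamic form and finds that having to learn favours the prey. We know of no earlier return rule for general priors, numbers of locations and numbers of rounds.

Our title comes from the stay-on-a-winner rule for Bernoulli bandits. See Bradt, Johnson and Karlin (1956), Berry (1972) for two independent arms, and Samaranayake (1992) for some dependent arms. If all locations can be inspected at once, our hider faces a bandit that stops at the first failure. Berry and Fristedt (1983) give conditions under which a single arm is then optimal throughout, and Corollary 5 is a game version of this. Those results concern one decision maker choosing pure actions. Here optimal play is usually mixed, and we must compare equilibrium probabilities.

## 3 The Learning Game with General Search Times

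There are $n\ge2$ locations. The searcher may inspect any set in a family $\mathcal A$ that contains all singletons and is closed under taking subsets. For search times $t_l\le k$, this family is $\{A:\sum_{l\in A}t_l\le k\}$. Let $K$ be the convex hull of the indicator vectors of these sets. It consists of the feasible vectors of inspection probabilities. If $x\in K$ and $0\le x'\le x$, then $x'\in K$.

Before play, Nature draws independent *escape probabilities* $X_l\in[0,1)$ from known priors $\pi_l$, none concentrated at $0$. Neither player sees them. In each round the hider chooses a location $l$ and the searcher simultaneously chooses $A\in\mathcal A$.

- If $l\in A$, the hider is captured with probability $1-X_l$. Otherwise he escapes, and play continues with probability $\beta\in(0,1]$.
- If $l\notin A$ (a miss), play continues with probability $\gamma\in[0,1)$.

Past moves and outcomes are observed. The searcher maximizes, and the hider minimizes, the probability of capture. The conventions of Alpern and Lee are $\beta=1$ and $\gamma=0$.

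### 3.1 Recursive form of the game

The state $m=(m_1,\dots,m_n)$ counts the escapes from each location, and $e_l$ denotes a unit vector. At $m$ the $X_l$ are independent, with laws proportional to $x^{m_l}\pi_l(dx)$. Write $E_m$ for expectation under these laws, and put
$$q_l(m)=E_mX_l,\qquad p_l(m)=1-q_l(m).$$
These depend only on $m_l$. Call $i$ *uncertain* at $m$ if $\operatorname{Var}_mX_i>0$. Since $p_i(m+e_i)=p_i(m)-\operatorname{Var}_mX_i/q_i(m)$, an escape lowers $p_i$, strictly if $i$ is uncertain.

Under any strategies, play from $m$ lasts more than $T$ rounds with probability at most
$$\varepsilon_T=E_m\big[\max(\gamma,X_1,\dots,X_n)^T\big],\qquad \varepsilon_T\to0. \tag{1}$$
So the game has a value $V(m)$, the limit of the values of its truncations. Put
$$a_l(m)=p_l(m)+\beta q_l(m)V(m+e_l).$$
As in Shapley (1953), $V(m)$ is the value of the matrix game that pays $a_l(m)$ if $l\in A$ and $\gamma V(m)$ otherwise. By (1), $V$ is the only bounded function with this property, and using optimal strategies of these matrix games in every round is optimal. We call those strategies *optimal moves*. Inspecting a random singleton shows that $V(m)\ge\min_lp_l(m)/n>0$.

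The following two quantities are used throughout:
$$s_l(m)=\frac{V(m)}{a_l(m)},\qquad r_l(m)=f(s_l(m)),\quad\text{where } f(s)=\frac{(1-\gamma)s}{1-\gamma s}.$$
The function $f$ is increasing and convex on $[0,1]$, with $f(1)=1$. If $\gamma=0$, then $r=s$.

**Lemma 1.** *At every state $m$ we have $0<s_l\le1$ and $r\in K$. Moreover:*

1. *A vector $x\in K$ is optimal for the searcher if and only if $x\ge r$.*
2. *A distribution $h$ is optimal for the hider if and only if $\sum_lh_lx_l/r_l\le1$ for all $x\in K$. If such an $h$ has $h_l>0$, then every optimal $x$ has $x_l=r_l$.*
3. *Let $h$ be optimal at $m$, and let $\omega$ be the probability vector proportional to $(h_l/(1-\gamma s_l(m)))_l$. Then for every state $m'$,*
$$\sum_l\omega_l\,\frac{s_l(m')}{s_l(m)}\le1. \tag{2}$$

**Proof.** The vector $x$ is optimal exactly when $x_l(a_l-\gamma V)\ge(1-\gamma)V$ for all $l$. Such an $x$ exists and has $x_l\le1$, so $a_l\ge V$. The condition then reads $x\ge r$, which also gives $r\in K$.

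Similarly, $h$ is optimal exactly when $\sum h_lx_l(a_l-\gamma V)\le(1-\gamma)V$ on $K$. This is the condition in part 2. For optimal $x$ and $h$ we get $1=\sum h_l\le\sum h_lx_l/r_l\le1$, which proves the rest of part 2.

For part 3, apply part 2 with $x=r(m')$. Writing $s'=s(m')$ and using the convexity of $f$,
$$0\ge\sum_l\frac{h_l}{f(s_l)}\big(f(s'_l)-f(s_l)\big)\ge\sum_l\frac{h_l}{1-\gamma s_l}\Big(\frac{s_l'}{s_l}-1\Big).\qquad\blacksquare$$

### 3.2 The effect of an escape on the value

An escape from $i$ lowers the value, but by a smaller proportion than it lowers $p_i$.

**Lemma 2.** *For all $m$ and $i$,*
$$V(m+e_i)\le V(m)\qquad\text{and}\qquad\frac{V(m+e_i)}{p_i(m+e_i)}\ge\frac{V(m)}{p_i(m)}.$$

**Proof.** The games starting at $m$ and at $m+e_i$ have the same strategy sets. Fix a pair of strategies. Let $c(x)$ be the capture probability given $X_i=x$, averaged over the other $X_l$. This function is the same in both games.

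Sum over the finite histories won by the hider, grouped by the number $\nu$ of escapes from $i$. This gives $1-c(x)=\sum_\nu w_\nu x^\nu$, with $w_\nu\ge0$ and $\sum w_\nu\le1$. So $c$ is nonincreasing, while
$$\frac{c(x)}{1-x}=\frac{1-\sum_\nu w_\nu}{1-x}+\sum_{\nu\ge1}w_\nu(1+x+\dots+x^{\nu-1})$$
is nondecreasing.

Reweighting a probability measure by $x$ cannot lower the mean of a nondecreasing function. Applied to the law of $X_i$ at $m$, this gives $E_{m+e_i}c\le E_mc$. Applied to that law weighted by $1-x$, it gives
$$\frac{E_{m+e_i}c}{p_i(m+e_i)}\ge \frac{E_mc}{p_i(m)}.$$
Both inequalities hold for every strategy pair, so they hold for the values. ∎

### 3.3 The searcher returns

**Theorem 3.** *For every family $\mathcal A$ and all independent priors as above, every $\beta\in(0,1]$ and $\gamma\in[0,1)$, and all $m$ and $i$,*
$$r_i(m+e_i)\ge r_i(m).$$
*The inequality is strict if $i$ is uncertain at $m$ and $r_i(m)<1$.*

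*Consequently, suppose some optimal move of the hider at $m$ uses $i$. Then every optimal move of the searcher at $m+e_i$ inspects $i$ with at least the probability given to $i$ by any optimal move at $m$. The probability is strictly greater under the two conditions above.*

The last part follows from the first by Lemma 1. For the first, fix $i$ and define
$$\rho(m)=\frac{a_i(m)}{V(m)}=\frac1{s_i(m)}\ge1,\qquad d(m)=\rho(m+e_i)-\rho(m).$$
We must show that $d\le0$. The key step bounds $d(m)$ by its values at the next states.

Fix $m$, and let $m^\tau=m+\tau e_i$ for $\tau=0,1,2$. In the rest of this subsection a superscript $\tau$ means evaluation at $m^\tau$, not a power. Write $p^\tau=p_i(m^\tau)$ and $q^\tau=q_i(m^\tau)$. For $l\ne i$, the numbers $p_l$ and $q_l$ do not depend on $\tau$.

Let $\omega$ be the vector of Lemma 1(3) **at the middle state $m^1$**, and put
$$y_l=\frac{\omega_l}{s_l^1},\qquad\delta_l=\frac{p^0}{a_l^0}-\frac{p^1}{a_l^1}\quad(l\ne i).$$
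For $l\ne i$ we have
$$\frac{a_l^\tau}{p^\tau}=\frac{p_l}{p^\tau}+\beta q_l\frac{V(m^\tau+e_l)}{p^\tau}.$$
By Lemma 2 both terms are nondecreasing in $\tau$. Hence $\delta_l\ge0$, and $\delta_l>0$ if $i$ is uncertain at $m$.

**Lemma 4.** *There are numbers $\kappa_l$ with $0\le\kappa_l\le q_l(m^1)$ such that*
$$d(m)\le\sum_{l=1}^n\omega_l\kappa_l\,d(m+e_l)-\sum_{l\ne i}y_l(1-\beta s_l^1)\delta_l. \tag{3}$$

**Proof.** By (2), $\sum y_ls_l^0\le1=\sum y_ls_l^1$. Multiply the first relation by $\rho^0$ and the second by $\rho^1$. This gives
$$\rho^0\ge\sum_l y_l\frac{a_i^0}{a_l^0},\qquad\rho^1=\sum_l y_l\frac{a_i^1}{a_l^1}.$$
The terms with $l=i$ agree, so
$$d(m)\le\sum_{l\ne i}y_l\Big(\frac{a_i^1}{a_l^1}-\frac{a_i^0}{a_l^0}\Big). \tag{4}$$

For $l\ne i$ and $\tau=0,1$, put $B_l^\tau=(p^\tau+\beta q^\tau a_l^{\tau+1})/a_l^\tau$. Since $a_i^\tau=p^\tau+\beta q^\tau V^{\tau+1}$,
$$\frac{a_i^\tau}{a_l^\tau}=s_l^1B_l^\tau+(1-s_l^1)\frac{p^\tau}{a_l^\tau}+\beta q^\tau\,\frac{V^{\tau+1}-s_l^1a_l^{\tau+1}}{a_l^\tau}.$$
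The last term vanishes for $\tau=0$. Thus (4) becomes
$$d(m)\le\sum_{l\ne i}\omega_l(B_l^1-B_l^0)-\sum_{l\ne i}y_l(1-s_l^1)\delta_l+\beta q^1R, \tag{5}$$
where
$$R=\sum_{l\ne i}y_l\frac{V^2-s_l^1a_l^2}{a_l^1}.$$

*The terms $B_l$.* Escapes from $i$ and $l$ lead to the same state in either order. Expanding both sides in terms of $V(m^\tau+e_i+e_l)$ therefore gives the identity
$$p^\tau+\beta q^\tau a_l^{\tau+1}=(1-\beta)p^\tau+\beta p_l+\beta q_l\,a_i(m^\tau+e_l).$$
The last term equals $(a_l^\tau-p_l)\rho(m^\tau+e_l)$. With $\theta_l^\tau=1-p_l/a_l^\tau$, we obtain
$$B_l^\tau=\beta+(1-\beta)\frac{p^\tau}{a_l^\tau}+\theta_l^\tau\big(\rho(m^\tau+e_l)-\beta\big).$$
Lemma 2 gives $p_l\le a_l^1\le a_l^0\le1$, so $0\le\theta_l^1\le\theta_l^0\le q_l$. Since $\rho\ge1\ge\beta$,
$$B_l^1-B_l^0\le\theta_l^1\,d(m+e_l)-(1-\beta)\delta_l. \tag{6}$$

*The term $R$.* Put $u_l=s_l^2/s_l^1$. By (2), $\sum_l\omega_lu_l\le1$. Also $y_l/a_l^1=\omega_l/V^1$ and $s_l^1a_l^2=V^2/u_l$. Using $1-1/u\le u-1$,
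$$R=\frac{V^2}{V^1}\sum_{l\ne i}\omega_l\Big(1-\frac1{u_l}\Big)\le\frac{V^2}{V^1}\sum_{l\ne i}\omega_l(u_l-1)\le\frac{V^2}{V^1}\,\omega_i(1-u_i). \tag{7}$$
Here $1-u_i=s_i^2\,d(m+e_i)$.

Substitute (6) and (7) into (5). This gives (3), with $\kappa_l=\theta_l^1$ for $l\ne i$ and $\kappa_i=\beta q^1s_i^2V^2/V^1$. Finally $\kappa_i\le q^1$, because $s_i^2\le 1$ and $V^2\le V^1$. ∎

**Proof of Theorem 3.** Suppose first that all $X_l\le1-\eta$ for some $\eta>0$. Then $1\le\rho\le n/\eta$, so $\Delta=\sup_md(m)$ is finite. If $\Delta>0$, then (3) gives $\Delta\le(1-\eta)\Delta$, which is impossible. Hence $d\le0$.

For general priors, replace each $X_l$ by $(1-\eta)X_l$. The posteriors are scaled in the same way. The probability of a history with at most $T$ escapes that the hider wins is multiplied by a factor between $1-T\eta$ and $1$. So by (1), the payoff of any strategy pair changes by at most $T\eta+\varepsilon_T$. The values therefore converge at each state as $\eta\to0$, and $d\le0$ in the limit.

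Now let $i$ be uncertain at $m$, with $r_i(m)<1$. If $\omega_i=1$, then hiding at $i$ is optimal at $m^1$. Lemma 1(2) with $x=e_i$ gives $r_i(m^1)=1>r_i(m)$.

Otherwise $y_l>0$ for some $l\ne i$. Since $d\le0$ everywhere and $\delta_l>0$, inequality (3) gives $d(m)<0$ unless $\beta=s_l^1=1$.

Suppose that $\beta=s_l^1=1$. The weak inequality, applied to location $l$, shows that $s_l=1$ at all states $m^1+\nu e_l$. At each of these states $1-V=q_l\,(1-V(\cdot+e_l))$. Hence $1-V(m^1)\le E_{m^1}[X_l^{T}]$ for every power $T$, and so $V(m^1)=1$. Then $V(m)=1$ by Lemma 2, which forces $r_i(m)=1$. This contradicts our assumption. ∎

### 3.4 Refuges

Call $i$ a *refuge* at $m$ if $r_i(m)=1$. By Lemma 1(2), this means that hiding at $i$ with certainty is an optimal move. A hider who stays at $i$ and is always found is captured with probability
$$v_i(m)=E_m\Big[\frac{1-X_i}{1-\beta X_i}\Big]=p_i(m)+\beta q_i(m)v_i(m+e_i).$$

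**Corollary 5.** *We have $V\le v_i$, with equality at $m$ if and only if $i$ is a refuge at $m$. In that case it is optimal to stay at $i$ for the rest of the game. An escape from one location never creates a refuge at another.*

**Proof.** Iterating $V\le a_i$ along $m,m+e_i,\dots$ gives $V\le v_i$. If $i$ is a refuge at $m$, Theorem 3 makes it a refuge at all these states. Every step is then an equality, and staying at $i$ is optimal.

Conversely, if $V(m)=v_i(m)$, then $a_i(m)\le v_i(m)=V(m)$, so $i$ is a refuge.

Finally, let $j\ne i$ be a refuge at $m+e_i$. Then $V(m)\ge V(m+e_i)=v_j(m+e_i)=v_j(m)$, so $j$ was already a refuge at $m$. ∎

### 3.5 An example with $n=k=5$

With unequal search times, the hider may become *less* likely to use the location of an escape. Let $t=(4,3,3,1,1)$, $k=5$, $\beta=1$ and $\gamma=0$. The maximal search sets are $\{1,4\}$, $\{1,5\}$, $\{2,4,5\}$ and $\{3,4,5\}$. Hence
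$$K=\{x\in[0,1]^5:\ x_1+x_2+x_3\le1,\ \ x_1+x_4+x_5\le2\}.$$

Locations 2 and 3 have known capture probability $1/4$. Locations 4 and 5 have known capture probability $1/48$. Let $X_1=11/16$ with probability $36/77$, and $X_1=0$ otherwise. Then $p_1=19/28$ at first, and $p_1=5/16$ after any escape from location 1. The solution is as follows.

| State | $V$ | $r$ | Optimal $h$ |
|---|---|---|---|
| $m_1=0$ | $\frac17$ | $(\frac15,\frac25,\frac25,\frac89,\frac89)$ | $(\frac15,\frac25,\frac25,0,0)$ |
| $m_1\ge1$ | $\frac19$ | $(\frac27,\frac13,\frac13,\frac67,\frac67)$ | $(\frac17,0,0,\frac37,\frac37)$ |

To verify this, compute $r_l=V/a_l$ from the stated values. In the first row $r\in K$ and only the first constraint is tight. In the second row $r\in K$ and only the second is tight. So the stated values solve the recursion, and Lemma 1(2) determines $h$ uniquely.

After the first escape from location 1, the searcher inspects it more often ($2/7>1/5$), but the hider uses it less often ($1/7<1/5$).

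## 4 The Learning Game with Equal Search Times

Now let all $t_l=1$, and let $k\le n$ be a positive integer. Then $K=\{x\in[0,1]^n:\sum x_l\le k\}$.

### 4.1 The hider returns

**Theorem 6.** *Let the search times be equal, and suppose there is no refuge at $m$.*

1. *The unique optimal inspection probabilities at $m$ are $r(m)$. The unique optimal hiding distribution is $h(m)=r(m)/k$.*
2. *Every optimal move of the hider at $m+e_i$ gives $i$ probability at least $h_i(m)$, and strictly more if $i$ is uncertain at $m$.*

*If $\beta=1$ and $k<n$, then no state has a refuge.*

**Proof.** By Lemma 1(2), $h$ is optimal exactly when $r$ maximizes $\sum(h_l/r_l)x_l$ over $K$. By linear programming duality, this means that
$$h_l/r_l=\lambda+\lambda_l\qquad\text{for some }\lambda,\lambda_l\ge0,$$
where $\lambda_l=0$ unless $r_l=1$, and $\lambda=0$ unless $\sum r_l=k$. With no refuge, this forces $\sum r_l=k$ and $h=r/k$. Part 1 now follows from Lemma 1(1).

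By Corollary 5, only $i$ can be a refuge at $m+e_i$. If it is not one, part 2 follows from part 1 and Theorem 3. If it is one, then at $m+e_i$ we have $1=\sum h_l=k\lambda+\lambda_i$. So $h_i=\lambda+\lambda_i\ge1/k>h_i(m)$.

If $\beta=1$, then every $v_i$ equals $1$. If $k<n$, hiding uniformly at random shows that $V<1$. So there is no refuge, by Corollary 5. ∎

Thus the hider has an optimal strategy with two phases. He mixes according to $r/k$ until a refuge exists, and from then on he stays at one refuge. Under this strategy an escape never lowers his probability of using that location.

### 4.2 The game with $k=1$

With one inspection per round there is no refuge, since the $r_l$ are positive and sum to at most 1. For $\gamma=0$ both players use $h_l=V/a_l$, where
$$1/V=\sum_l1/a_l. \tag{8}$$

**Theorem 7.** *Let $k=1$ and $\gamma=0$. Then $h_j(m+e_i)\le h_j(m)$ for all $m$ and all $j\ne i$.*

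**Proof.** We regard the successive escape probabilities as free parameters, so that we can differentiate.

*Setting.* Fix an integer $M$. Let $c=(c_l(\nu))$, for $1\le l\le n$ and $0\le\nu\le M$, be an array of negative numbers. Here $e^{c_l(\nu)}$ is the escape probability at $l$ after $\nu$ escapes from $l$, and it stays fixed from $\nu=M$ on. An escape from $l$ applies the linear map $S_l$, which replaces row $l$ by $(c_l(1),\dots,c_l(M),c_l(M))$.

Equation (8) is now a finite fixed point system for a smooth contraction, so the value $V(c)$ is smooth in $c$. Put
$$Z=\log(1-\beta V),\qquad b_l(c)=\log(1-a_l)=c_l(0)+Z(S_lc),\qquad\varphi(b)=\frac1{1-e^b}.$$
Then (8) reads
$$\sum_l\varphi(b_l)=\beta\varphi(Z). \tag{9}$$
Note that $\varphi'=\varphi(\varphi-1)$ and $\varphi''=(2\varphi-1)\varphi'$.

An *$i$-direction* is a nonnegative array supported on row $i$. Subscripts $u,v$ denote directional derivatives. Differentiating (9) gives
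$$Z_u=\sum_lw_lb_{l,u},\qquad w_l=\frac{\varphi'(b_l)}{\beta\varphi'(Z)}=\frac{\beta h_l^2(1-a_l)}{1-\beta V}. \tag{10}$$
Here $0<w_l\le h_l^2$, so $\sum w_l<1$. Iterating (10) expresses $Z_u$ as a convergent series of nonnegative terms. It shows that $b_{l,u}\ge0$, and that $Z_u>0$ for every nonzero $i$-direction $u$.

Differentiating (9) twice gives
$$Z_{uv}=\sum_lw_lb_{l,uv}+\sum_l(2\varphi(b_l)-1)w_lb_{l,u}b_{l,v}-(2\varphi(Z)-1)Z_uZ_v, \tag{11}$$
where $b_{l,uv}(c)=Z_{S_lu,S_lv}(S_lc)$.

Fix a compact interval $J\subset(-\infty,0)$. For $L\ge0$, let $C_L$ be the set of arrays with entries in $J$, nondecreasing rows, and $c_l(M)-c_l(0)\le L$ for all $l$. This set is compact and convex, and each $S_l$ maps it into itself. Consider two statements about it.

- **(H)** On $C_L$, we have $Z_u(S_lc)\le Z_u(c)$ for every $i$, every $i$-direction $u$ and every $l\ne i$.
- **(S)** On $C_L$, we have $Z_{uv}<0$ for every nonzero $i$-direction $u$ and nonzero $j$-direction $v$ with $i\ne j$.

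*(S) implies (H).* The array $S_lc-c$ is an $l$-direction. Integrate along the segment from $c$ to $S_lc$.

*(H) implies (S).* For $l\ne i$ we have $b_{l,u}=Z_u(S_lc)\le Z_u$ by (H), and $w_lb_{l,v}\le Z_v$ by (10). For $l=i$ we have $b_{i,v}\le Z_v$ and $w_ib_{i,u}\le Z_u$. So $w_lb_{l,u}b_{l,v}\le Z_uZ_v$ for every $l$.

By (9), $\sum_l(2\varphi(b_l)-1)=2\beta\varphi(Z)-n\le2\varphi(Z)-2$. Hence (11) gives
$$Z_{uv}(c)\le\sum_lw_lZ_{S_lu,S_lv}(S_lc)-Z_uZ_v. \tag{12}$$
Let $\Delta\ge0$ be the maximum of $Z_{uv}(c)$ over $c\in C_L$ and all $i$-directions $u$ and $j$-directions $v$ with entries in $[0,1]$. Since $\sum w_l<1$, inequality (12) at a maximizer forces $\Delta=0$. Then (12) gives $Z_{uv}\le-Z_uZ_v$, which proves (S).

*Both statements hold for every $L$.* For $L=0$ we have $S_lc=c$, so (H) holds. If (H) holds for all smaller parameters than some $L>0$, then it holds for $L$ by continuity. If it holds for $L$, then so does (S). By bilinearity, (S) amounts to finitely many strict inequalities on the compact set $C_L$. It therefore persists, and (H) with it, for slightly larger $L$. So (H) holds for every $L$.

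*Conclusion.* We have $h_j=\varphi(b_j)/(\beta\varphi(Z))$. For an $i$-direction $u$ and $j\ne i$,
$$(\log h_j)_u=(\varphi(b_j)-1)b_{j,u}-(\varphi(Z)-1)Z_u\le0,$$
because $1<\varphi(b_j)\le\varphi(Z)$ and $0\le b_{j,u}\le Z_u$. Integrating along $u=S_ic-c$ gives $h_j(S_ic)\le h_j(c)$ for every array with nondecreasing rows.

Finally, take $c_l(\nu)=\log q_l(m+\nu e_l)$. The arrays $c$, $S_lc$ and $S_iS_lc$ define games that agree with the true games at $m$, $m+e_l$ and $m+e_i+e_l$ for the first $M-2$ rounds. By (1), their values converge to the true values as $M\to\infty$. The inequality passes to the limit. ∎

### 4.3 An example with $k=2$, $n=3$

Theorem 7 fails with two inspections. Let $\beta=1$ and $\gamma=0$, so that $\sum r_l=2$ at every state. Let location 3 have known capture probability $1-\epsilon$. Let $X_2$ take the values $0$ and $1-\epsilon$, with mean $9/10$.

Suppose for now that location 1 has known capture probability $p$. A location with known capture probability has $r_l=V/(p_l+q_lV)$. We let $\epsilon\to0$ in two cases.

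- Let $p=1/100$. Then $V(e_2)\to1/11$ and $a_2(0)\to2/11$. So $V(0)$ tends to the root of
$$\frac{100V}{1+99V}+\frac{13V}2=2.$$
The left side is increasing and exceeds 2 at $V=9/55$. Hence $r_2(0)$ tends to a limit below $9/10$.
- Let $p=\epsilon$. Then $V(e_2)\to0$, $a_2(0)\to1/10$ and $V(0)\to1/11$. Hence $r_2(0)\to10/11$.

Fix a small $\epsilon$. Now give $X_1$ a prior with mass $1-\alpha$ at $99/100$ and mass $\alpha$ at $1-\epsilon$. Changing the prior changes the value by at most the total variation distance. So $r_2(0)<9/10$ when $\alpha>0$ is small.

As $\nu\to\infty$, the posterior at $\nu e_1$ concentrates at $1-\epsilon$, so eventually $r_2(\nu e_1)>9/10$. Some escape from location 1 therefore makes both players more likely to use location 2.

### 4.4 The game with a deadline

With a deadline, optimal play changes over time even when nothing is learned. We therefore compare locations within a round, as Alpern and Lee did.

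**Proposition 8.** *Let the search times be equal, the priors identical and $\gamma=0$. Let play stop after a fixed number of rounds at the latest. In every round, both players have optimal moves that give a location with more escapes at least the probability of a location with fewer.*

**Proof.** Let $V_T$ be the value with $T$ rounds left, so that $V_0=0$. Put $a_l=p_l+\beta q_lV_{T-1}(m+e_l)$. By Gal and Casas (2014),
$$V_T=H(a)=\min\Big\{\frac{k}{\sum_l1/a_l},\ \min_la_l\Big\}.$$
The searcher may inspect $l$ with probability $H(a)/a_l$. The hider uses probabilities proportional to $1/a_l$ if the first term attains the minimum, and otherwise chooses any location with the least $a_l$. So it suffices to show that $m_i>m_j$ implies $a_i\le a_j$.

As in the bandit literature, we weight by prior moments. Put
$$\mu(m)=E_0\prod_lX_l^{m_l},\qquad W_T=\mu\,(1-V_T),\qquad D_T=(1-\beta)\mu+\beta W_T.$$
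Then $\mu(m)(1-a_l)=D_{T-1}(m+e_l)$. Hence
$$W_T(m)=\Phi\big(\mu(m),D_{T-1}(m+e_1),\dots,D_{T-1}(m+e_n)\big),$$
where $\Phi(z,b)=z-H(z-b_1,\dots,z-b_n)$ on the convex set where $0\le b_l<z$ for all $l$.

The function $\Phi$ is convex, since $H$ is concave. It is nondecreasing in every argument, since it is the value of the game that pays the hider $b_l$ if he is found at $l$ and $z$ if he is missed.

By the inequality of arithmetic and geometric means, $W_0=\mu$ is convex along lattice lines in the direction $e_i-e_j$. By induction, so are all $W_T$ and $D_T$. They are also symmetric in $m_i$ and $m_j$.

If $m_i>m_j$, then $m+e_i$ lies farther from the centre of its line than $m+e_j$ does. So $D_{T-1}(m+e_i)\ge D_{T-1}(m+e_j)$, that is, $a_i\le a_j$. ∎

In the last round $a_l=p_l$. For two rounds, $n=2$, $k=1$ and a nondegenerate prior, the preference is therefore strict. This recovers the result of Alpern and Lee.

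## 5 Summary

For independent priors and fixed continuation probabilities, we have determined how optimal players respond to an escape. The searcher is at least as likely to return, whatever the search times. The hider can follow the same rule when the search times are equal, but it may be suboptimal for him when they are not. With one inspection per round, and a miss ending the game, no other location gains probability. With two inspections, another location may gain.

Several questions remain. We do not know whether Theorem 3 holds under a deadline, when states are compared with the same number of rounds remaining. It would also be useful to characterize the families $\mathcal A$ for which the hider's rule holds under all priors. Finally, a prey may know its home ground better than the predator does. Its choice of location then reveals information, and the recursion used here no longer applies.

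## References

Alpern, S., Gal, S., Lee, V. and Casas, J. (2019). A stochastic game model of searching predators and hiding prey. *J. R. Soc. Interface* 16, 20190087.

Alpern, S. and Lee, V. (2018). A normal form game model of search and pursuit. arXiv preprint.

Bahamondes, B. and Dahan, M. (2023). Hide-and-seek game with capacitated locations and imperfect detection. arXiv:2301.11541.

Berry, D. A. (1972). A Bernoulli two-armed bandit. *Ann. Math. Statist.* 43, 871–897.

Berry, D. A. and Fristedt, B. (1983). Maximizing the length of a success run for many-armed bandits. *Stochastic Process. Appl.* 15, 317–325.

Bradt, R. N., Johnson, S. M. and Karlin, S. (1956). On sequential designs for maximizing the sum of $n$ observations. *Ann. Math. Statist.* 27, 1060–1074.

Gal, S., Alpern, S. and Casas, J. (2015). Prey should hide more randomly when a predator attacks more persistently. *J. R. Soc. Interface* 12, 20150861.

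Gal, S. and Casas, J. (2014). Succession of hide–seek and pursuit–evasion at heterogeneous locations. *J. R. Soc. Interface* 11, 20140062.

Samaranayake, K. (1992). Stay-with-a-winner rule for dependent Bernoulli bandits. *Ann. Statist.* 20, 2111–2123.

Shapley, L. S. (1953). Stochastic games. *Proc. Natl. Acad. Sci. USA* 39, 1095–1100.
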